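# A sample-size threshold for learning scalar discrete field theories with the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offen's Gaussian process method identifies a discrete Lagrangian density from observed stencils. Its convergence theory requires the reproducing kernel Hilbert space to contain a normalised Lagrangian that is consistent with the dynamics. We study the Gaussian kernel used in his experiments, for scalar three-point densities with an equilibrium and non-vanishing temporal and spatial coupling. For polynomial densities, including that of the discrete wave equation, the requirement always fails. The worst-case outcome then depends on the number $M$ of exact observations relative to their fill distance $h$. If $M\le h^{-c/h}$, every data set yields the true equation up to an error $h^{c/h}$, for all but a small fraction of normalisations. If $M\ge h^{-C/h}$, some data set yields an error of order one, again for all but a small fraction of normalisations. For real-analytic densities we also prove that the requirement is necessary for convergence along every data sequence.

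## 1. Introduction

A discrete field theory on a temporal-spatial mesh is specified by a Lagrangian density. Its equation of motion is linear in the density, so a Gaussian process prior for the density can be conditioned on observed solutions in closed form. Offen [9] introduced this method and proved that the posterior means converge. This article asks how far that guarantee extends for the kernel used in his experiments.

**Discrete Lagrangian data-driven models.** For a scalar density $L(x_1,x_2,x_3)$ and a stencil $\mathfrak u=(u,u^+,u_+,u^-,u^-_+,u_-,u^+_-)\in\mathbb R^7$, the discrete Euler–Lagrange operator is
$$\mathrm{DEL}(L)(\mathfrak u)=\partial_1L(u,u^+,u_+)+\partial_2L(u^-,u,u^-_+)+\partial_3L(u_-,u^+_-,u).\tag{1}$$
Upper signs denote temporal shifts and lower signs spatial shifts. The method conditions on $\mathrm{DEL}(L)=0$ at the observed stencils, and on the value and a momentum of $L$ at a base point. Related methods for ordinary differential equations are given in [10, 4], with convergence rates in [10].

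**Lagrangians outside the native space.** The analysis in [9] assumes that the reproducing kernel Hilbert space (RKHS) contains a consistent, normalised Lagrangian. The experiments combine polynomial Lagrangians with the Gaussian kernel, whose RKHS contains no non-zero polynomial [13, 8]. This alone does not violate the assumption, since an equivalent, alternative or null Lagrangian could serve instead. We show that none does.

**Novelty of article.** We consider scalar three-point densities satisfying the coupling conditions of Assumption 1 below.

1. For polynomial densities we prove that the method nevertheless recovers the true equation with super-exponential accuracy. This holds for most normalisations and for every data set with $\log M\le c\,h^{-1}\log(1/h)$, however its stencils cluster.
2. We prove a matching lower bound. Once $\log M\ge C h^{-1}\log(1/h)$, exact data can produce a wrong equation together with very small posterior standard deviations. Only the constants $c$ and $C$ differ.
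3. For real-analytic densities we prove a converse of the convergence result of [9]. If its assumption fails, the posterior means diverge for Baire-generic data sequences.

The closest earlier results concern interpolation of function values. Yarotsky [15] proved convergence of univariate Gaussian interpolation at arbitrary nodes for functions analytic in a large domain. Xu and Stein [14] studied the growth of the RKHS norm for monomials at equispaced nodes. Interpolation outside the RKHS is treated for Sobolev kernels in [3], and the rapid decay of Gaussian posterior variances is discussed in [6]. Our sampling inequality follows the strategy of [7, 11].

Our lower bounds use a feature of field theories: the stencils that solve two transversal theories at once determine both densities, up to linear combinations and gauge. Uniqueness results for a single continuous field theory go back to [1, 5].

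**Outline.** Section 2 contains the rigidity statements for densities, and Section 3 the estimates for the Gaussian kernel. Section 4 states and proves the theorems. Section 5 gives a summary.

## 2. Lagrangian dynamics

### 2.1. Discrete Euler–Lagrange equation

Fix $R>0$ and let $\Omega=(-R,R)^3$ and $B=[-R,R]^7$. Write $\partial_{ij}=\partial_i\partial_j$. Let $L^{\rm ref}$ be the true density and $E=\mathrm{DEL}(L^{\rm ref})$. The following is assumed throughout.

**Assumption 1.** The density $L^{\rm ref}$ is real-analytic near $\overline\Omega$, and $E(0)=0$. Moreover, $\partial_{12}L^{\rm ref}$ has no zero in $\overline\Omega$, and $\partial_{13}L^{\rm ref}(0)\ne0$.

The equation $E=0$ can then be solved for $u^+$ near $0$. Write $w=(u,u_+,u^-,u^-_+,u_-,u^+_-)$. Fix a cube $Q=[-r,r]^6$ and a function $g$, real-analytic near $Q$ with $g(0)=0$, such that for $w\in Q$ the stencil $\gamma(w)$ with $u^+=g(w)$ lies in $B$ and solves $E=0$. The observable stencils form the set $\Sigma=\gamma(Q)$.

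The main example is the discrete wave equation,
$$L^{\rm ref}=\frac{(x_2-x_1)^2}{2\Delta t^2}-\frac{(x_3-x_1)^2}{2\Delta x^2}-V(x_1),\qquad V'(0)=0.$$
For polynomial $V$, any $r$ is admissible once $R$ is large enough.

Rescaling a density does not change its equation. We therefore measure the error of a learned density by
$$\mathrm{err}(L)=\inf_{\lambda\in\mathbb R}\|\lambda\,\mathrm{DEL}(L)-E\|_{C^0(B)}.$$
A null Lagrangian has the largest possible error.

Constants $c,C>0$ depend only on $L^{\rm ref},R,r$ unless stated otherwise, and may change between occurrences. The symbol $O_m$ denotes a smooth function that vanishes to order at least $m$ at the origin.

### 2.2. Ambiguity of discrete Lagrangian densities

Define the scale of a density by $\rho(L)=\partial_{12}L(0)/\partial_{12}L^{\rm ref}(0)$.

**Lemma 1.** For every cube $Q'\subset Q$ centred at $0$ there are a cube $B'\subset B$ centred at $0$ and a constant $C$ such that all $L\in C^2(\overline\Omega)$ satisfy
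$$\|\mathrm{DEL}(L)-\rho(L)E\|_{C^0(B')}\le C\,\|\mathrm{DEL}(L)\circ\gamma\|_{C^1(Q')}.$$

*Proof.* Let $F=\mathrm{DEL}(L)\circ\gamma$ and $q=\partial_{12}L/\partial_{12}L^{\rm ref}$. Differentiate $F$ in $u^-$ and eliminate $\partial_{u^-}g$ by differentiating $E\circ\gamma=0$. This gives
$$\partial_{u^-}F=\partial_{12}L^{\rm ref}(u^-,u,u^-_+)\,\big[q(u^-,u,u^-_+)-q(u,g(w),u_+)\big].\tag{2}$$
Subtracting $\rho(L)L^{\rm ref}$, we may assume $q(0)=0$.

We have $\partial_{u_-}g(0)=-\partial_{13}L^{\rm ref}(0)/\partial_{12}L^{\rm ref}(0)\neq0$. For small $x\in\mathbb R^3$ we can thus solve $g(x_1,x_3,0,0,u_-,0)=x_2$ for a small $u_-$. Then (2) gives $|q(x)-q(0,x_1,0)|\le C\|F\|_{C^1(Q')}$. Applying this to $x$ and to $(0,x_1,0)$ yields $|\partial_{12}L|\le C\|F\|_{C^1(Q')}$ near $0$. The claim follows from
$$\mathrm{DEL}(L)(\mathfrak u)=F(w)+\int_{g(w)}^{u^+}\partial_{12}L(u,t,u_+)\,dt.\qquad\square$$

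Let $L^*$ be a second real-analytic density and $\mathbf L=(L^{\rm ref},L^*)$. We call $L^*$ *transversal* if $\mathrm{DEL}(L^*)(0)=0$ and the vectors $\partial_{12}\mathbf L(0),\partial_{13}\mathbf L(0),\partial_{23}\mathbf L(0)\in\mathbb R^2$ are pairwise linearly independent. The next proof adapts the classical solution of Pexider's functional equation.

**Lemma 2.** Let $L^*$ be transversal. Near $0$, the common solutions of $E=0$ and $\mathrm{DEL}(L^*)=0$ form a five-dimensional manifold $S\subset\Sigma$. Let $L$ be smooth with $\mathrm{DEL}(L)|_S=O_{m+1}$, where $m\geq1$. Then there is $\mu\in\mathbb R^2$ with
$$\partial_{ij}(L-\mu\cdot\mathbf L)=O_m\qquad(i<j).$$
If $L$ and $L^*$ are real-analytic near $\overline\Omega$ and $\mathrm{DEL}(L)|_S=0$, then $\mathrm{DEL}(L-\mu_2L^*)=0$ on $\Sigma$.

*Proof.* Let $\xi_i(x)=\partial_i\mathbf L(x)-\partial_i\mathbf L(0)$. By transversality, $(x_i,\xi_i)$ are coordinates near $0\in\mathbb R^3$. So $\partial_iL(x)=f_i(x_i,\xi_i(x))$ with smooth $f_i$.

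The three triples in (1) share only the variable $u$. Hence $u$ and
$$\xi=\xi_1(u,u^+,u_+),\qquad \eta=\xi_2(u^-,u,u^-_+),\qquad \zeta=\xi_3(u_-,u^+_-,u)$$
are coordinates near $0\in\mathbb R^7$, in which $S=\{\xi+\eta+\zeta=0\}$. The hypothesis reads
$$f_1(u,\xi)+f_2(u,\eta)+f_3(u,-\xi-\eta)=O_{m+1}.$$
Let $\nabla$ denote the gradient in the second argument. Differentiation shows that $\nabla f_1(u,\xi)$ and $\nabla f_2(u,\eta)$ both equal $\nabla f_3(u,-\xi-\eta)+O_m$. Put $\mu(u)=\nabla f_3(u,0)$. Setting $\eta=-\xi$ gives $\nabla f_i=\mu(u)+O_m$ for $i=1,2$, and then also for $i=3$. By the chain rule,
$$\partial_{ij}L=\mu(x_i)\cdot\partial_{ij}\mathbf L+O_m\qquad(i\ne j).$$
Symmetry of second derivatives at $x=(t,0,0)$ gives $(\mu(t)-\mu(0))\cdot\partial_{1j}\mathbf L(t,0,0)=O_m$ for $j=2,3$. By transversality, $\mu(t)=\mu(0)+O_m$. This proves the first claim with $\mu=\mu(0)$, which does not depend on $m$.

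In the analytic case, all mixed derivatives of $L-\mu\cdot\mathbf L$ vanish near $0$. Its Euler–Lagrange expression therefore depends on $u$ only. This expression vanishes on $S$, where $u$ is a coordinate, so it is zero near $0$. Analytic continuation over $Q$ completes the proof. $\square$

## 3. Data-driven framework

### 3.1. The reproducing kernel Hilbert space

Let $U$, with norm $\|\cdot\|$, be the RKHS of $K(x,x')=e^{-|x-x'|^2/2}$. Its elements are entire functions, so working on $\Omega$ or on $\mathbb R^3$ makes no difference. By [13, 8],
$$\Big\|e^{-|x|^2/2}\sum_\alpha f_\alpha x^\alpha\Big\|^2=\sum_\alpha\alpha!\,f_\alpha^2 .\tag{3}$$
For unit vectors $v_1,\dots,v_n$ and any $x\in\mathbb R^3$,
$$|\partial_{v_1}\cdots\partial_{v_n}L(x)|\le n^{n/2}\|L\|.\tag{4}$$
Indeed, the squared norm of this functional is $\mathbb E\prod_i\langle v_i,\zeta\rangle^2\le(2n-1)!!\le n^n$, where $\zeta$ is a standard normal vector.

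By (4), every bounded sequence in $U$ has a subsequence that converges weakly, and locally uniformly with all derivatives. Also by (4), the Taylor polynomial $P$ of $L$ at $0$ of degree $n\ge2$ satisfies
$$\|L-P\|_{C^2(\overline\Omega)}\le C^nn^{-n/2}\|L\|.\tag{5}$$

The next lemma shows that polynomials can be imitated at finitely many points at polynomial cost. As in [15], we remove the Gaussian factor before interpolating. Let $|P|_1$ be the sum of the absolute values of the coefficients of $P$.

**Lemma 3.** Let $Z\subset[-R,R]$ be finite and non-empty, and let $N\ge3|Z|$. There is a smooth function $\chi$ with the following properties.

- $\chi=1$ and $\chi'=\chi''=0$ on $Z$.
- $\|\chi-1\|_{C^1[-R,R]}\to0$ as $N\to\infty$, uniformly in $Z$.
- For every polynomial $P$ of degree $n$, the function $P^\chi=P(x)\chi(x_1)\chi(x_2)\chi(x_3)$ lies in $U$, and
$$\|P^\chi\|\le CN^3(2N+n)^{n/2}|P|_1 .$$

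*Proof.* Choose nodes $\tau_0,\dots,\tau_{N-1}\in[0,R^2]$ that include $z^2$ three times for each $z\in Z$. Let $I$ be the Hermite interpolation polynomial of $e^{\tau/2}$ at these nodes, and put $\chi(t)=e^{-t^2/2}I(t^2)$. The first property is immediate.

By Rolle's theorem, the $i$th derivative of the interpolation error is at most $e^{R^2/2}R^{2(N-i)}/(N-i)!$ on $[0,R^2]$. This gives the second property.

In the Newton form of $I$, the coefficient of $\prod_{i<j}(\tau-\tau_i)$ is at most $e^{R^2/2}/(2^jj!)$ in modulus. Use the univariate version of (3) and $(2i)!\le4^i(i!)^2$ to obtain
$$\Big\|e^{-t^2/2}\prod_{i<j}(t^2-\tau_i)\Big\|\le\sum_{l=0}^j\binom jlR^{2l}\,2^{j-l}(j-l)!\le2^jj!\,e^{R^2/2}.$$
Hence $\|\chi\|\le Ne^{R^2}$. Since $I(t^2)$ has degree less than $2N$, (3) gives $\|t^l\chi\|\le(2N+l)^{l/2}\|\chi\|$. The norm is multiplicative on tensor products, and the third property follows. $\square$

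The functions $P^\chi$ and $P$ have the same derivatives up to order two on $Z^3$. So elements of $U$ can match arbitrary 2-jets at finitely many points of $\overline\Omega$.

By Assumption 1, transversality excludes three hyperplanes in the space of mixed derivatives of $L^*$ at $0$. Thus any $L^*\in U$ with $\mathrm{DEL}(L^*)(0)=0$ can be made transversal by an arbitrarily small perturbation in $U$. The perturbation can be chosen to preserve values and gradients on a given finite subset of $\overline\Omega$.

The following lemma quantifies the absence of polynomials and null Lagrangians from $U$.

**Lemma 4.** Let $\Lambda$ be $\mathbb R^3$ or a coordinate axis. Let $D=\partial_{j_1}\cdots\partial_{j_l}$, where $l\ge1$ and the unit vectors $e_{j_i}$ lie in $\Lambda$. Let $|\alpha|\le2$. If $G\in U$ satisfies $(D\partial^\alpha G)|_\Lambda=O_m$ with $m\geq1$, then
$$|\partial^\alpha G|\le Cm^{-1/4}\|G\|\quad\text{on }\Lambda\cap\overline\Omega,$$
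where $C$ depends only on $l$ and $R$.

*Proof.* We may assume that $\|G\|=1$ and, by (4), that $m$ is large. For $x\in\Lambda$ with $|x|\le\sqrt m/10$, Taylor's theorem and (4) give
$$|D\partial^\alpha G(x)|\le(m+l+2)^{(m+l+2)/2}\,|x|^m/m!\le C3^{-m}.$$
Let $T=\sqrt m/(20l)$, $x\in\Lambda\cap\overline\Omega$ and $0\le t\le T$. The iterated difference of $\partial^\alpha G$ at $x$ with steps $te_{j_1},\dots,te_{j_l}$ is then at most $CT^l3^{-m}$. It consists of $\pm\partial^\alpha G(x)$ and $2^l-1$ terms $\pm\partial^\alpha G(x+tv)$ with $|v|\ge1$.

Now average over $t\in[0,T]$. The functional $G\mapsto T^{-1}\int_0^T\partial^\alpha G(x+tv)\,dt$ has squared norm at most
$$CT^{-2}\int_0^T\!\!\int_0^Te^{-(t-s)^2/4}\,ds\,dt\le C/T.$$
Hence $|\partial^\alpha G(x)|\le CT^{-1/2}$. $\square$

Letting $m\to\infty$ shows that $G=0$ whenever $G\in U$ and $\partial_{12}G$ is a polynomial near $0$.

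### 3.2. The posterior Gaussian process

For $X\subset\Sigma$ let $U_X=\{L\in U:\mathrm{DEL}(L)|_X=0\}$. A *data set* is a finite set $X\subset\Sigma$. It has *fill distance at most $h$* if every point of $Q$ is within maximum-norm distance $h$ of $\gamma^{-1}(X)$.

As in [9, Theorem 1], a *normalisation* consists of a base point $x^b\in\Omega$ and a vector $y=(p_b,c_b)\neq0$. It imposes
$$\Phi_b(L):=(\partial_2L(x^b),L(x^b))=y.$$
The posterior mean $L_X$ is the element of least norm in $U_X$ with $\Phi_b(L)=y$ [9, Section 3.2]. The posterior standard deviation of $\mathrm{DEL}$ at $\mathfrak u$ is
$$\sigma_X(\mathfrak u)=\sup\{|\mathrm{DEL}(L)(\mathfrak u)|:L\in U_X,\ \Phi_b(L)=0,\ \|L\|\le1\}.$$
Scaling $y$ only scales $L_X$, so we take $|y|=1$. *Fractions of normalisations* refer to the uniform distribution on the product of $\Omega$ and the unit circle.

Suppose $|X|\le M$. Apply Lemma 3 to the null Lagrangian $p_b(x_2-x_1)+\text{const}$, with $Z$ the set of all coordinates of $X$ and $x^b$. This shows that $L_X$ exists and that
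$$\|L_X\|\le CM^{7/2}.\tag{6}$$

**Lemma 5.** Let $H\in U_X$ represent a bounded linear functional $\psi$ on $U_X$. For every $x^b$ and $0<\delta<1$, we have $|\psi(L_X)|\ge\delta|\Phi_b(H)|$ for all $y$ outside a fraction $\delta$ of the circle.

*Proof.* The two components of $\Phi_b$ have orthonormal representers in $U$. So the surjection $\Phi=\Phi_b|_{U_X}$ has norm at most one. From $L_X=\Phi^*(\Phi\Phi^*)^{-1}y$ we get $\psi(L_X)=\langle z,y\rangle$, where $z=(\Phi\Phi^*)^{-1}\Phi H$ satisfies $|z|\ge|\Phi H|$. Finally, $|\cos\theta|<\delta$ on at most a fraction $\delta$ of the circle. $\square$

## 4. Convergence analysis

### 4.1. Statement of the theorems

Let $\mathfrak w$ be the stencil with $u^+=R$ and all other entries zero. Put
$$e_0=\tfrac12|E(\mathfrak w)|=\tfrac12\Big|\int_0^R\partial_{12}L^{\rm ref}(0,t,0)\,dt\Big|>0.$$

**Theorem 1.** Let $L^{\rm ref}$ be a polynomial of degree $k$ satisfying Assumption 1. There are $c_0,C_0,h_0>0$ such that the following holds for $0<h\le h_0$. Call a data set $(M,h)$*-admissible* if it has at most $M$ stencils and fill distance at most $h$.

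**(a)** Let $X$ be $(M,h)$-admissible. For every normalisation,
$$\max_\Sigma|\mathrm{DEL}(L_X)|\le C_0M^{7/2}h^{c_0/h},\qquad\max_\Sigma\sigma_X\le h^{c_0/h}.$$
For $0<\delta<1$ and all but a fraction $\delta$ of normalisations,
$$\mathrm{err}(L_X)\le C_0\,\delta^{-2}M^{k+10}h^{c_0/h}.$$
This remains true with the $C^1(B)$ norm in the definition of $\mathrm{err}$.

**(b)** If $M\ge h^{-C_0/h}$, there is an $(M,h)$-admissible $X$ such that $\mathrm{err}(L_X)\ge e_0$ for all but a fraction $h^{1/4}$ of normalisations.

**(c)** If $M\ge h^{-C_0/h}$, then for every normalisation there is an $(M,h)$-admissible $X$ with $0\in X$ such that
$$\mathrm{err}(L_X)\ge e_0\qquad\text{and}\qquad\max_\Sigma|\mathrm{DEL}(L_X)|\ge\tfrac12M^{1/25}.$$

Taking $\delta=h$ in (a) gives $\mathrm{err}(L_X)\le h^{c/h}$ whenever $M\le h^{-c/h}$, for a suitable $c$. Together with (b), this locates the threshold at $\log M\asymp h^{-1}\log(1/h)$.

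**Remark 1 (Random data).** Draw the stencils independently from a density on $Q$ that is bounded below by a positive constant. By a union bound, almost surely $h\le M^{-1/7}$ for all large $M$. Apply (a) with $\delta=M^{-2}$ and the Borel–Cantelli lemma. For almost every normalisation, we obtain $\mathrm{err}(L_X)\le\exp(-M^{1/7})$ for all large $M$.

**Remark 2 (Uncertainty quantification).** In (c) the residual at a true solution is at least $M^{1/25}/2$, while the reported standard deviation is at most $h^{c_0/h}$. The wave experiment in [9] normalises the momentum $-\partial_1L(0)-\partial_3L(0)$. This equals $\partial_2L(0)$ when $0\in X$, so (c) covers the normalisation of that experiment.

The next theorem concerns sequences $(\mathfrak u^{(j)})\in\Sigma^{\mathbb N}$, with the product topology. Let $L_{(j)}$ be the posterior mean for the first $j$ stencils, and let $U^0_\Sigma=U_\Sigma\cap\ker\Phi_b$.

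**Theorem 2.** Let Assumption 1 hold.

**(a)** We have $\dim U_\Sigma\le1$. If $\partial_{12}L^{\rm ref}$ is a polynomial, then $U_\Sigma=\{0\}$.

**(b)** Fix a normalisation with $y\notin\Phi_b(U_\Sigma)$, and let $3<p<\infty$. There is a residual set of sequences, each dense in $\Sigma$, for which $\{L_{(j)}:j\in\mathbb N\}+U^0_\Sigma$ is dense in
$$\mathcal W=\{L\in W^{1,p}(\Omega):L(x^b)=c_b\}.$$
For these sequences, $(L_{(j)})$ is unbounded in $C^0(\overline\Omega)$.

If $y\in\Phi_b(U_\Sigma)$, the posterior means converge for every sequence by [9, Section 5.2]. This condition is therefore necessary and sufficient. For the wave equation it never holds, and generic exact data yield posterior means that accumulate at every element of $\mathcal W$.

**Remark 3 (Schrödinger equation).** The condition also fails for the four-point theory of [9, Section 4.2], if the data fill an open part of its solution space. That equation is linear and can be solved for $u^-_-$. By analyticity, a consistent $L$ in the Gaussian RKHS satisfies $\mathrm{DEL}(L)=0$ on the whole solution space. Fix $(u,u^+,u_+,u^+_+)$ and let $u^-,u_-\to\infty$. Elements of the RKHS and their gradients vanish at infinity, so $\nabla_1L=0$ and hence $L=0$.

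### 4.2. Proof of Theorem 1(a)

We use two published inequalities.

- **Madych and Nelson [7, Lemma 1].** There are absolute constants $\kappa,\Gamma\ge1$ with the following property. Divide a cube in $\mathbb R^6$ into $j^6$ equal subcubes, where $j\ge\kappa(l+1)$, and let $Y$ consist of one point from each. Then every polynomial $P$ of degree at most $l$ satisfies $|P|\le\Gamma^{l+1}\max_Y|P|$ on the cube.
- **Sadullaev [12].** Let $\mathcal A\subset\mathbb C^7$ be a connected complex submanifold contained in an algebraic set of the same dimension. Let $K_0,K_1\subset\mathcal A$ be compact, with $K_0$ not pluripolar in $\mathcal A$. Then there is a constant $A$ such that $\sup_{K_1}|P|\le A^n\sup_{K_0}|P|$ for all $n$ and all polynomials $P$ of degree at most $n$.

*Step 1. Polynomial densities.* Choose $s\le r$ such that $g$ is holomorphic near the closed polydisc $\Delta\subset\mathbb C^6$ of radius $s$. Let $\theta=1/(2\Gamma)$ and $Q'=[-\theta s,\theta s]^6$. Let $P$ be a polynomial density of degree at most $n$, where $n\ge k$, and put $F=\mathrm{DEL}(P)\circ\gamma$.

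The complexified graph of $g$ lies in the algebraic hypersurface $E=0$, and real cubes are not pluripolar. So Sadullaev's inequality gives $\sup_\Delta|F|\le A^n\sup_{Q'}|F|$.

The Taylor polynomial of $F$ of degree $l$ approximates $F$ on $Q'$ within $2\theta^{l+1}\sup_\Delta|F|$. If $h\le c/(l+1)$, the Madych–Nelson inequality applies to it and yields
$$\sup_{Q'}|F|\le\Gamma^{l+1}\max_X|\mathrm{DEL}(P)|+2^{1-l}A^n\sup_{Q'}|F|.$$
Take $l$ to be a fixed large multiple of $n$ and absorb the last term. Then $\sup_\Delta|F|\le C^n\max_X|\mathrm{DEL}(P)|$ whenever $n\le c/h$.

By Cauchy's estimates and Lemma 1, a bound of the same form holds for the polynomial $\mathrm{DEL}(P)-\rho(P)E$ on a fixed cube $B'$. The inequalities of Chebyshev and Markov extend it to
$$\|\mathrm{DEL}(P)-\rho(P)E\|_{C^1(B)}\le C^n\max_X|\mathrm{DEL}(P)|.$$

*Step 2. A sampling inequality.* Let $L\in U_X$. Apply Step 1 to its Taylor polynomial of degree $n=\lfloor c/h\rfloor$, which has the same scale $\rho$. By (5), for small $h$,
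$$\|\mathrm{DEL}(L)-\rho(L)E\|_{C^1(B)}\le\varepsilon\|L\|,\qquad\varepsilon=h^{c_0/h}.\tag{7}$$
Since $E=0$ on $\Sigma$, (6) and (7) prove the first two bounds.

*Step 3. A lower bound for the scale.* Let $\nu=3+k/2$. Lemma 3 provides $(L^{\rm ref})^\chi\in U_X$ with scale $1$ and norm at most $CM^\nu$. Hence the representer $H$ of $\rho$ in $U_X$ satisfies $\|H\|\ge cM^{-\nu}$.

We may assume that $\varepsilon M^\nu$ is below a small constant, since otherwise the claim follows from $\mathrm{err}\le C$. We have $\rho(H)=\|H\|^2$. The $u^+$-derivative in (7) therefore gives
$$|\partial_{12}H|\ge\|H\|^2|\partial_{12}L^{\rm ref}|-\varepsilon\|H\|\ge c\|H\|^2\quad\text{on }\overline\Omega.$$
So $\partial_2H$ is monotone in $x_1$, with slope at least $c\|H\|^2$ in modulus. It follows that $|\partial_2H(x^b)|\ge c\delta\|H\|^2$ outside a fraction $\delta/2$ of base points.

By Lemma 5, $|\rho(L_X)|\ge c\delta^2M^{-2\nu}$ outside a fraction $\delta$ of normalisations. Divide (7) for $L=L_X$ by $|\rho(L_X)|$ and use (6). Since $7/2+2\nu\le k+10$, the last bound follows. $\square$

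### 4.3. Proof of Theorem 1(b) and (c)

The examples consist of a net and one tight cluster of stencils.

**Proposition 1.** Let $L^{\rm ref}$ be a polynomial and $m\ge1$. There are data sets $Y$ of at most $(m+1)^5$ stencils with the following properties.

(i) For one such set, all stencils have $u=0$, and $|\mathrm{DEL}(L)(\mathfrak w)|\le Cm^{-1/4}\|L\|$ for all $L\in U_Y$.

(ii) For every transversal $L^*\in U$ there is such a set with $L^*\in U_Y$, for which every $L\in U_Y$ admits $\mu\in\mathbb R$ with
$$\|L-\mu L^*\|_{C^1(\overline\Omega)}\le Cm^{-1/4}\big(\|L\|+|\mu|\,\|L^*\|\big).$$

The constant $C$ does not depend on $m$ or $L^*$.

*Proof.* By (4) we may assume $m>2k$. Let $S$ be $\Sigma\cap\{u=0\}$ in case (i), and the manifold of Lemma 2 in case (ii). Take a local parametrisation $\phi$ of $S$ with $\phi(0)=0$, and put
$$Y_\epsilon=\{\phi(\epsilon\beta):\beta\in\{0,\dots,m\}^5\}.$$

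Let $\epsilon_i\to0$ and $L_i\in U_{Y_{\epsilon_i}}$ with $\|L_i\|\le1$. A subsequence converges with all derivatives to some $L'$ with $\|L'\|\le1$. The vanishing difference quotients of $\mathrm{DEL}(L_i)\circ\phi$ converge to derivatives, so $\mathrm{DEL}(L')|_S=O_{m+1}$.

Consequently, for small enough $\epsilon$, every $L$ in the unit ball of $U_{Y_\epsilon}$ is within $m^{-1/4}$ of such an $L'$ in $C^1(\overline\Omega)$. It suffices to prove the estimates for $L'$.

(i) Evaluate (2) for $L'$ at $w=(0,0,0,0,u_-,0)$. The left-hand side is $O_m$, and $u_-\mapsto g(w)$ is locally invertible. Thus
$$\partial_{12}L'(0,t,0)=\rho(L')\,\partial_{12}L^{\rm ref}(0,t,0)+O_m.$$
The operator $D=\partial_2^k$ annihilates the polynomial term. Lemma 4 on the $x_2$-axis gives $|\partial_{12}L'(0,t,0)|\le Cm^{-1/4}$ for $|t|\le R$. Integrate from $0$ to $R$ and use $\mathrm{DEL}(L')(0)=0$.

(ii) By Lemma 2, $G=L'-\mu_2L^*$ satisfies $\partial_{12}G=\mu_1\partial_{12}L^{\rm ref}+O_m$. Hence $\partial_1^k\partial_2\partial^\alpha G=O_{m-k}$ for $|\alpha|\le1$. Apply Lemma 4 and $\|G\|\le1+|\mu_2|\|L^*\|$. $\square$

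*Step 1. The net.* Let $n$ be the least odd integer with $n\ge\pi R/h$, and let $T_n$ be the Chebyshev polynomial. Define $\Psi$ by $\Psi'(t)=T_n(t/R)$ and $\Psi(0)=0$. Then $\|\Psi\|_{C^1[-R,R]}\le C$ and $|\Psi|_1\le C^n$. We regard $\Psi$ as the density $\Psi(x_2)$, so that $\mathrm{DEL}(\Psi)=\Psi'(u)$.

Since $\Psi'(R\sin\varphi)=\pm\sin n\varphi$, the zero set $Z_0$ of $\Psi'$ contains $0$ and has spacing at most $h$. Let $X_0$ consist of the stencils in $\Sigma$ with $u\in Z_0$ whose other five free entries lie in $h\mathbb Z$. This set contains $0$, has fill distance at most $h$, and has at most $Ch^{-6}\le M/2$ elements.

Put $m+1=\lfloor(M/2)^{1/5}\rfloor$, so that $m^{-1/4}\le CM^{-1/20}$. In both parts we take $X=X_0\cup Y$ with $Y$ from Proposition 1. This set is $(M,h)$-admissible.

Fix $\mathfrak v\in\Sigma$ with centre value $R\sin(\pi/2n)$, where $|\Psi'|=1$. To prove $\mathrm{err}(L_X)\ge e_0$, it suffices to show
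$$|\mathrm{DEL}(L_X)(\mathfrak w)|\le|\mathrm{DEL}(L_X)(\mathfrak v)|.\tag{8}$$
Indeed, $E(\mathfrak v)=0$. So under (8) the errors of $\lambda\,\mathrm{DEL}(L_X)$ at $\mathfrak v$ and $\mathfrak w$ add up to at least $|E(\mathfrak w)|$, for every $\lambda$.

*Step 2. Part (b): the left-hand side of (8).* Take $Y$ from Proposition 1(i). Take $\chi$ from Lemma 3 with $Z=Z_0$ and $N=3n$. Every stencil of $X$ has its centre value in $Z_0$, where $\chi'$ and $(\Psi\chi)'$ vanish. Hence $1^\chi$ and $\Psi^\chi$ belong to $U_X$. Their norms are at most $h^{-C/h}$.

The matrix with columns $\Phi_b(1^\chi)$ and $\Phi_b(\Psi^\chi)$ has bounded entries and determinant
$$-\chi(x^b_1)^2\chi(x^b_2)^2\chi(x^b_3)^2\,\Psi'(x^b_2).$$
For small $h$ we have $\chi\ge1/2$ on $[-R,R]$. Also $|\Psi'(x_2^b)|\ge h$ outside a fraction $2h$ of base points. For the remaining base points, $\|L_X\|\le h^{-C/h}$, and so
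$$|\mathrm{DEL}(L_X)(\mathfrak w)|\le M^{-1/20}h^{-C/h}.\tag{9}$$

*Step 3. Part (b): the right-hand side of (8).* Let $H\in U_X$ represent $L\mapsto\mathrm{DEL}(L)(\mathfrak v)$. Testing with $\Psi^\chi$ gives $\|H\|\ge h^{C_1/h}$ for some $C_1\ge1$. The function $G=H/\|H\|$ satisfies $\mathrm{DEL}(G)(\mathfrak v)=\|H\|$.

Let $P$ be the Taylor polynomial of $G$ of degree $l=\lceil10C_1/h\rceil$. By (5), $\|G-P\|_{C^1(\overline\Omega)}\le h^{2l/5}$ for small $h$. Since $\|H\|\ge h^{l/10}$, Markov's inequality gives $\sup_\Omega|P|\ge cl^{-2}h^{l/10}$.

The Remez inequality of Brudnyi and Ganzburg [2] states that
$$\sup_\Omega|P|\le\big(12|\Omega|/|A|\big)^l\sup_A|P|$$
for every measurable $A\subset\Omega$ of positive measure. Take $A=\{x\in\Omega:|G(x)|\le h^{2l/5}\}$. If $|A|\ge h^{1/4}|\Omega|/2$, we obtain $cl^{-2}h^{l/10}\le2\cdot24^lh^{3l/20}$, which is false for small $h$.

Hence $|H(x^b)|\ge h^{C/h}$ outside a fraction $h^{1/4}/2$ of base points. Lemma 5 with $\delta=h$ now gives
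$$|\mathrm{DEL}(L_X)(\mathfrak v)|\ge h^{C/h}.\tag{10}$$

The constants in (9) and (10) do not depend on $M$. So (8) holds once $C_0$ is large. The excluded fraction of normalisations is at most $3h+h^{1/4}/2\le h^{1/4}$. This proves (b).

*Step 4. Part (c).* Let $t=M^{1/25}$ and
$$P=t\,\Psi(x_2)+\alpha(x_2-x_1)+\beta,$$
where $\alpha,\beta=O(t)$ are determined by $\Phi_b(P)=y$. Then $\mathrm{DEL}(P)=t\Psi'(u)$ vanishes on $X_0$.

Apply Lemma 3 with $Z$ the set of coordinates of $X_0$ and $x^b$, and with $N=3|Z|\le Ch^{-6}$. Perturb $P^\chi$ slightly to a transversal $L^*$, preserving values and gradients on $Z^3$. Then $L^*\in U_{X_0}$ and $\Phi_b(L^*)=y$. Moreover,
$$\|L^*\|\le t\,h^{-C/h},\qquad\|L^*-P\|_{C^1(\overline\Omega)}=o(t).$$
Here and below, $o(t)/t\to0$ as $h\to0$, uniformly in $M$ and in the normalisation.

Take $Y$ from Proposition 1(ii). Since $L^*\in U_X$ is normalised, $\|L_X\|\le\|L^*\|$. So for some $\mu$, and for $C_0$ large,
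$$\|L_X-\mu L^*\|_{C^1(\overline\Omega)}\le M^{-1/100}h^{-C/h}(1+|\mu|)\le h(1+|\mu|).$$
Applying $\Phi_b$ gives $|1-\mu|\le Ch(1+|\mu|)$, so $\mu=1+O(h)$. Therefore
$$\mathrm{DEL}(L_X)=t\,\Psi'(u)+o(t)\quad\text{uniformly on }B.$$
This has modulus at least $t/2$ at $\mathfrak v$ and is $o(t)$ at $\mathfrak w$. Hence (8) and the residual bound hold, which proves (c). $\square$

### 4.4. Proof of Theorem 2

Let $L\in U_\Sigma$. By Lemma 1, $\mathrm{DEL}(L)=\rho(L)E$ near $0$, so $\partial_{12}L=\rho(L)\,\partial_{12}L^{\rm ref}$ near $0$. By the observation after Lemma 4, $L=0$ if $\rho(L)=0$ or if $\partial_{12}L^{\rm ref}$ is a polynomial. This proves (a).

For (b), fix a non-empty open set $\mathcal O\subset\mathcal W$ and non-empty open sets $V_1,\dots,V_J\subset\Sigma$. We construct a non-empty open set of sequences with $\mathfrak u^{(j)}\in V_j$ for $j\le J$ and with $L_{(j)}\in\mathcal O+U^0_\Sigma$ for some $j$.

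*Step 1. The initial stencils.* By analyticity, the functionals $L\mapsto\mathrm{DEL}(L)(\mathfrak u)$ with $\mathfrak u\in V_j$ have common kernel $U_\Sigma$. By (a), they span an infinite-dimensional space. So we can choose $\mathfrak u^{(j)}\in V_j$ whose functionals are linearly independent together with the components of $\Phi_b$. Let $X_0$ be the set of these stencils.

*Step 2. The target.* Let $\mathcal T\subset\overline\Omega$ consist of $0$, $x^b$ and the triples of $X_0$. Start with a smooth element of $\mathcal O$. We change its gradient at each $z\in\mathcal T$ to $(-p_b,p_b,0)$ by adding a term
$$\langle v_z,x-z\rangle\,\omega\big((x-z)/\epsilon\big),$$
where $v_z\in\mathbb R^3$ and $\omega$ is a smooth bump function equal to $1$ near $0$. For small $\epsilon$, these terms preserve the values on $\mathcal T$. Their $W^{1,p}$ norms are $O(\epsilon^{3/p})$.

Approximate the result in $C^1(\overline\Omega)$ by a polynomial with the same values and gradients on $\mathcal T$. Apply Lemma 3 with large $N$, and perturb to achieve transversality. This gives a transversal $L^*\in\mathcal O\cap U_{X_0}$ with $\Phi_b(L^*)=y$.

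*Step 3. The remaining stencils.* Append to $X_0$ a dense sequence in the manifold $S$ of Lemma 2. The constraint sets are decreasing closed affine subspaces of $U$, all containing $L^*$. As in [9, Section 5.2], their elements of least norm converge in $U$ to an element $L_\infty$ of the intersection.

By Lemma 2, $L_\infty=\mu L^*+L_0$ with $L_0\in U_\Sigma$. Then $\Phi_b(L_0)=(1-\mu)y$. The hypothesis on $y$ forces $\mu=1$ and $L_0\in U^0_\Sigma$. So after finitely many appended stencils, the posterior mean lies in the open set $\mathcal O+U^0_\Sigma$.

Discard each appended stencil whose functional is a linear combination of the earlier ones and of $\Phi_b$. This does not change the constraint set, because that set contains $L^*$. The Gram matrix of the remaining functionals is invertible, so the posterior mean depends continuously on the stencils. This gives the required open set of sequences.

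*Step 4. Conclusion.* Let $\mathcal O$ run through a countable base of $\mathcal W$ and apply Baire's theorem. Sequences that are dense in $\Sigma$ also form a residual set. This proves the density statement.

If $(L_{(j)})$ were bounded in $C^0(\overline\Omega)$, all of $\mathcal W$ would lie within bounded $C^0$ distance of $U^0_\Sigma$. This is impossible, since $\dim U^0_\Sigma\le1$ and $\mathcal W$ is an infinite-dimensional affine space. $\square$

## 5. Summary and further directions

For the Gaussian kernel and scalar three-point theories satisfying Assumption 1, the assumption of [9, Section 5.2] is exactly the condition for convergence along every data sequence. It fails for every polynomial theory in this class. For those theories, the method still identifies the equation for most normalisations until $\log M$ reaches the order $h^{-1}\log(1/h)$. Beyond that order, exact data can make it fail.

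Several questions remain open. We have not determined the constant in the threshold. Below the threshold, we bound the residual for every normalisation, but we prove recovery of the equation only for most normalisations. This does not certify the particular choice made in the experiments of [9]. Our examples use individually chosen stencils, and we do not know whether they can be realised by data consisting of complete fields. Vector-valued and four-point theories are not covered, apart from Remark 3.
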